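# Patient Players Need No Global Clock: A Short Regret Proof for Dynamic Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamic matching market, players come and go unannounced, nobody shares a clock, and both sides learn their preferences from noisy utilities. The main theorem of Gao et al. (2026) bounds each player's regret in this setting by $O\big(KT^{1-1/K}(\log T)^{2/K}/\Delta_{\min}^2\big)$, for $K$ arms, horizon $T$ and minimum gap $\Delta_{\min}$. We give a short proof of this bound, with explicit constants and a better dependence on the gap. It uses only Hoeffding's inequality, the definition of a blocking pair, and counting.

The players' rule has to be repaired first. We show that Way-SE-2S, the algorithm for which the bound was stated, violates it on a fixed market with two players and two arms. Our proof is for a four-line replacement, Patient-UCB. The model, the inputs, the confidence bounds, the arms' rule and the benchmark are unchanged.

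## 1. Introduction

Workers and firms often learn what a partnership is worth only by trying it. The matching bandit problem (Das & Kamenica, 2005; Liu et al., 2020) asks whether such participants can do nearly as well as in the player-optimal stable matching (POSM) of Gale & Shapley (1962). Most solutions assume a fixed population that starts together and follows a common schedule.

Gao et al. (2026) drop this assumption. Their players arrive and depart at arbitrary times and count only their own rounds, and their arms must learn too. Their main result, Theorem 5.1, states that under the algorithm Way-SE-2S every player has regret

$$O\left(\frac{K\,T^{1-1/K}(\log T)^{2/K}}{\Delta_{\min}^2}\right). \tag{1}$$

Here the time $T_{\rm stable}$ of the last arrival or departure is treated as an additive constant. Their argument first seeks to show that all relevant pairs are sampled often enough. It then follows the market through restricted stable matchings, removes hidden blocking pairs, and climbs the lattice of stable matchings one rotation at a time, with a hazard-rate estimate for each step.

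We prove (1) without any of these steps, because a regret bound does not require the market to converge. It is enough that **every player keeps its POSM arm among its candidates**. While this holds, a player can be rejected by that arm only in a round in which some rarely sampled pair is matched, and there are just logarithmically many such rounds. So if players tolerate logarithmically many rejections before discarding an arm, the property maintains itself. It is established in one step, as soon as all players happen to forget their past rejections at about the same time.

This leads to the player rule Patient-UCB, for which Theorem 4.1 gives (1) for all preferences and all sequences of arrivals and departures. We do not prove (1) for Way-SE-2S as printed, because that statement is false. Way-SE-2S discards a held arm after only $K$ rejections. Proposition 4.2 gives a fixed market with $K=2$ on which its regret is at least $T^{0.9}$ for infinitely many $T$, whereas (1) reads $O(\sqrt T\log T)$.

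Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithm and both results, and Section 5 concludes. Appendix A contains the whole proof of the regret bound. Appendix B, which is independent of it, verifies the counterexample.

## 2. Related Work

**Bandits in Static Matching Markets.** Kong & Li (2023) and Pagare & Ghosh (2024) bound player-optimal regret by exploring in common phases and then running deferred acceptance. The closest precursor of our player rule is the *local deletion* of Basu et al. (2021): play the arm with the highest upper confidence bound, and drop an arm when its collision counter passes a threshold. We borrow that device. In their algorithm the counters are cleared at common phase boundaries, players communicate, arms know their preferences, and the market satisfies a uniqueness condition.

**Changing Populations.** Rosenski et al. (2016) handle arrivals and departures in multi-player bandits by restarting on a shared clock. Gao et al. (2026) replace the clock by independent random "Restless Pings", just frequent enough for $K$ of them to overlap. That idea and the order of the ping rate are theirs.

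Chen et al. (2026) give the only other proof we know of a bound implying (1). Their protocol SC-PC misses the POSM in $O(T_{\rm stable}+K^4\Delta_{\min}^{-2}\log T)$ rounds in expectation and does not need $\Delta_{\min}$. This is asymptotically much stronger than (1), and we do not recover it. It also takes much more machinery. Already with known preferences, their approach singles out a leader, signals through collisions and calibrates the players' timers. The learning version redesigns the arms' behavior and occupies six algorithm listings. Our proof needs no coordination protocol and leaves the arms as they are.

**Proof Techniques.** Our blocking-pair step adapts the argument by which Gale & Shapley (1962) show that deferred acceptance never rejects a stable partner. Optimistic indices are analyzed as in Auer et al. (2002). Charging mistakes to visits of pairs that are not yet "known" is familiar from reinforcement learning (Kearns & Singh, 2002; Brafman & Tennenholtz, 2002). What we add is the observation that these combine into an invariant that survives both learning errors and unsynchronized resets.

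## 3. The Model

We use the two-sided model of Gao et al. (2026). There are $K\ge2$ arms $a_0,\dots,a_{K-1}$, present from round 1. Player $p_i$ is active in rounds $t\in[t_i^{in},t_i^{out})$, and between 1 and $K$ players are active in each round. The schedule is arbitrary but fixed. The last arrival or departure occurs in round $T_{\rm stable}\in[1,T]$, and the players active from then on are called *final*. Each participant sees only its local time $s$, which equals 1 in its first round. Nobody knows $T$ or the schedule.

**Preferences and Utilities.** In every round each active player proposes to one arm, and each arm with proposers accepts one of them. When $p_i$ and $a_k$ are matched, they draw utilities in $[0,1]$, independently of the past, from fixed distributions with unknown means $\mu_{i,k}$ and $\pi_{k,i}$ respectively. A rejected player gets 0. A player observes only whether it was accepted and its own utility $X_i(t)$. Any two means of the same participant differ by at least $\Delta=\Delta_{\min}\in(0,1]$. As in Way-SE-2S, the inputs are $K$, $\Delta$ and a constant $\delta_g\in(0,1)$.

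**Stability and Regret.** A matching of all active players is *stable* if no player and arm prefer each other to their partners, where an unmatched arm prefers any player. Let $m_t^*$ be the POSM in round $t$, the stable matching that is best for all active players. The regret of $p_i$ is

$$R_i(T)=\mathbb E\sum_{t\le T,\ t\in[t_i^{in},t_i^{out})}\big(\mu_{i,m_t^*(i)}-X_i(t)\big).$$

We write $m^*$ for the POSM of the final players.

## 4. Algorithm for Two-sided Learning

### 4.1. Algorithm Overview

**Confidence Bounds and Arms.** These are exactly as in Way-SE-2S. A participant at local time $s$, with $N\ge1$ samples of a partner and empirical mean $\hat u$, gives that partner the index $\mathrm{UCB}=\min\{1,\hat u+r(N,s)\}$, where

$$r(N,s)^2=\frac{1+N}{4N^2}\left(1+2\log\frac{K\sqrt{1+N}}{\delta_s}\right),\qquad \delta_s=\frac{3\delta_g}{\pi^2K^2s^2}. \tag{2}$$

An unsampled partner has index 1. Each arm accepts a proposer of largest index.

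**Patience and Pings.** Each player counts its rejections by each arm. It avoids arms whose count exceeds $2B(s)$, and with probability $q(s)$ it *pings*, clearing all its counts. The parameters are

$$\lambda(s)=\log\frac{4Ks}{\delta_g},\qquad B(s)=K^2\left\lceil\frac{25\lambda(s)}{\Delta^2}\right\rceil,\qquad \rho(s)=\left(\frac{B(s)\lambda(s)}{s}\right)^{1/K},\qquad q(s)=\frac{8\rho(s)}{B(s)}.$$

Since $B(s)\ge100\lambda(s)$, we have $q(s)\le8\sqrt{\lambda(s)/B(s)}<1$. As a function of $s$, $q(s)$ has order $s^{-1/K}(\log s)^{-(K-2)/K}$, the ping rate of Way-SE-2S. Ties on either side may be broken arbitrarily.

---

**Algorithm 1** Patient-UCB (player $p_i$)

Start with $c_{i,k}=0$ for all $k$. At each local time $s=1,2,\dots$:

1. With probability $q(s)$, using a fresh coin, set $c_{i,k}\leftarrow0$ for all $k$.
2. Let $\mathcal S_i\leftarrow\{k: c_{i,k}\le 2B(s)\}$.
3. Propose to an arm $a_k$ of largest index among $k\in\mathcal S_i$ (to any arm if $\mathcal S_i=\emptyset$).
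4. If accepted, record the utility. Otherwise set $c_{i,k}\leftarrow c_{i,k}+1$.

---

### 4.2. Regret Analysis

**Theorem 4.1.** *If all players run Algorithm 1, then for every market, every horizon $T$ and every player $p_i$,*

$$R_i(T)\le 4T_{\rm stable}+4000\,K\,T^{1-1/K}\left(\frac{\log(4KT/\delta_g)}{\Delta_{\min}}\right)^{2/K}.$$

This implies (1). Indeed $\Delta^{-2/K}\le\Delta^{-2}$, and for fixed $\delta_g$ we have $\lambda(T)^{2/K}=O((\log T)^{2/K})$ uniformly in $K$. An additive $T_{\rm stable}$ is likewise charged by Gao et al. (2026, Appendix B.3), who absorb it into the $O(\cdot)$.

The proof, in Appendix A, treats one time scale $n\ge T_{\rm stable}$ at a time. With high probability all players ping within one short block of rounds in $(2n,4n]$. From then until round $8n$, nobody discards its POSM arm. In $(4n,8n]$ a player therefore pays only for a few learning rounds and for $O(KB(n))$ rejections per ping.

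### 4.3. Why the Player Rule Must Change

Way-SE-2S does not specify how ties are broken, and we take them to be broken uniformly at random.

**Proposition 4.2.** *There is a market with two players, two arms, strictly positive utilities and $T_{\rm stable}=2$ in which, for every $\delta_g\in(0,1)$, Way-SE-2S gives one player regret at least $T^{0.9}$ for infinitely many $T$.*

The proof is in Appendix B. The index of a neglected inferior arm drifts upward, so a player eventually tries that arm again. One lucky sample keeps it there for two rounds, which makes the rightful occupant discard the arm. The market then falls into the arm-optimal matching and stays there for a long time. The original analysis misses this where it asserts that the POSM, once reached, is never left (Gao et al., 2026, proof of Theorem B.13).

## 5. Conclusion and Future Directions

Once players are patient enough to outlast all learning errors, the bound (1) follows from a single invariant. The argument never identifies the matching being played, and it uses nothing about $m^*$ except stability.

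**Future Directions.** The factor $T^{1-1/K}$ comes only from the need for $K$ independent pings to coincide. It would be interesting to reach the logarithmic rate of Chen et al. (2026), with linear dependence on $T_{\rm stable}$, by an equally short argument in which the arms just follow their indices.

## References

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Basu, S., Sankararaman, K. A., and Sankararaman, A. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. *ICML*, 2021. arXiv:2103.07501.

Brafman, R. I. and Tennenholtz, M. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 3:213–231, 2002.

Chen, J., Gao, M., and Zhang, Z. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.

Das, S. and Kamenica, E. Two-sided bandits and the dating market. *IJCAI*, 2005.

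Gale, D. and Shapley, L. S. College admissions and the stability of marriage. *American Mathematical Monthly*, 69:9–15, 1962.

Gao, M., Zhang, Z., Li, J., Zhou, W., Xia, X., and Chen, J. Decentralized bandits without global clock for dynamic matching market. *ICML*, PMLR 306, 2026.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

Kong, F. and Li, S. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

Liu, L. T., Mania, H., and Jordan, M. I. Competing bandits in matching markets. *AISTATS*, 2020.

Pagare, T. and Ghosh, A. Explore-then-commit algorithms for decentralized two-sided matching markets. arXiv:2408.08690, 2024.

Rosenski, J., Shamir, O., and Szlak, L. Multi-player bandits: a musical chairs approach. *ICML*, 2016.

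## A. Proof of Theorem 4.1

Nobody uses $T$, so we may let the final players continue forever. Fix an integer $n\ge T_{\rm stable}$ and write $\lambda,B,\rho$ for $\lambda(n),B(n),\rho(n)$. In rounds $(2n,8n]$ exactly the final players are active, and every local time $s$ lies in $[n,8n]$. For such $s$,

$$\lambda\le\lambda(s)\le2\lambda,\qquad B\le B(s)\le2B,\qquad \frac{2\rho}{B}\le q(s)\le\frac{8\rho}{B}. \tag{3}$$

The first two hold because $\lambda\ge\log8$. For the third, $q(s)=8(\lambda(s)/s)^{1/K}B(s)^{1/K-1}$ is decreasing, and $q(8n)/q(n)\ge8^{-1/K}2^{1/K-1}\ge1/4$.

### A.1. Learning Analysis

Call a player–arm pair *known* in a round if it has previously been matched at least $B/K^2$ times.

**Lemma A.1** (Good Event). *With probability at least $1-10/n$, the following event $\mathcal G$ holds. Whenever, in rounds $(2n,8n]$, a participant picks a partner of largest index from some set and that pair is known, the partner is its true favorite in the set.*

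*Proof.* The final players and the arms have at most $2K^2$ sequences of utility samples, which we may draw in advance. By Hoeffding's (1963) inequality, the average of $N$ independent $[0,1]$ variables is more than $x$ from its mean with probability at most $2e^{-2Nx^2}$. For $x=r(N,n)$ this is at most $2\delta_n$. So, except with probability $2K^2\cdot8n\cdot2\delta_n\le10/n$, the first $N$ samples of every sequence average to within $r(N,n)$ of their mean, for all $N\le8n$.

Assume this. Since $r(N,s)\ge r(N,n)$, every index is at least the true mean and exceeds it by at most $2r(N,s)$. Using $1+N\le\min\{2N,s\}$ in (2) gives $r(N,s)^2\le3\lambda(s)/N\le6\lambda/N$. A known pair has $N\ge25\lambda/\Delta^2$, and hence $2r(N,s)<\Delta$.

Let $u$ be the true mean of the chosen partner and $u'$ that of another member of the set. Then $u'\le\mathrm{UCB}'\le\mathrm{UCB}<u+\Delta$. Since $|u-u'|\ge\Delta$, we get $u'<u$. $\square$

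### A.2. Structure Analysis

Let $\mathcal J$ be the event that $(2n,4n]$ contains a block of $B$ consecutive rounds during which every final player pings.

**Lemma A.2** (Joint Ping). *If $\rho\le1/2$, then $\mathbb P(\mathcal J)\ge1-1/n$.*

*Proof.* Since $B\le B\lambda=n\rho^K\le n$, the interval contains at least $n/B$ disjoint blocks. By (3), a given player pings in a given block with probability at least $1-e^{-2\rho}\ge\rho$. The coins are independent, so all players do so with probability at least $\rho^K=B\lambda/n$. The probability that every block fails is thus at most $e^{-\lambda}\le1/n$. $\square$

Call a round *safe* if $m^*(j)\in\mathcal S_j$ for every final player $p_j$. Call it a *learning round* if some pair that is not known is matched in it. There are at most $K^2$ pairs, and each becomes known after $B/K^2$ matches. Hence

$$\text{at most }B\text{ rounds in }(2n,8n]\text{ are learning rounds.} \tag{4}$$

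**Lemma A.3** (Safety Persists). *On $\mathcal G\cap\mathcal J$, every round in $(4n,8n]$ is safe.*

*Proof.* First consider a safe round in $(2n,8n]$ that is not a learning round. We claim that no player is rejected by its $m^*$-arm. Suppose that $a_k$, with $k=m^*(i)$, rejects $p_i$ and accepts $p_j$. The pair $(p_j,a_k)$ is known, so $\mathcal G$ applies to both of its members. Thus $a_k$ prefers $p_j$ to $p_i$, and $a_k$ is the favorite of $p_j$ in $\mathcal S_j$. That set contains $m^*(j)\ne k$. So $(p_j,a_k)$ blocks $m^*$, a contradiction.

At the end of the block given by $\mathcal J$, every counter is at most $B$, because it was cleared during the block. Suppose that $t\le8n$ is the first unsafe round after the block. By the claim, between the block and round $t$ each counter $c_{j,m^*(j)}$ grew only in learning rounds. By (4) it is at most $2B\le2B(s)$ when $\mathcal S_j$ is formed in round $t$. So round $t$ is safe, a contradiction. $\square$

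### A.3. Combining the Lemmas

*Proof of Theorem 4.1.* A player who leaves has regret at most $T_{\rm stable}$, so let $p_i$ be final. Call a round $t\ge T_{\rm stable}$ *bad* if $p_i$ is rejected or is matched to an arm it likes less than $m^*(i)$. The expected regret of a round is at most the probability that it is bad. Let $Z_n$ be the number of bad rounds in $(4n,8n]$. We show that

$$\mathbb E Z_n\le166\,Kn\rho. \tag{5}$$

If $\rho>1/2$, this follows from $Z_n\le4n$. Otherwise there are three contributions.

- **Failure of $\mathcal G\cap\mathcal J$.** By Lemmas A.1 and A.2, this contributes at most $4n\cdot11/n=44\le B$.
- **Inferior matches on $\mathcal G\cap\mathcal J$.** By Lemma A.3, $m^*(i)\in\mathcal S_i$. By $\mathcal G$, an inferior match then involves a pair that is not known. By (4) there are at most $B$ such matches.
- **Rejections on $\mathcal G\cap\mathcal J$.** Since $\mathcal S_i\ne\emptyset$, the player proposes only to arms whose counter is at most $2B(s)\le4B$. So each arm rejects it at most $4B+1\le5B$ times between consecutive pings. If $\Pi$ is its number of pings in $(4n,8n]$, it is rejected at most $5KB(1+\Pi)$ times. By (3), $\mathbb E\Pi\le32n\rho/B$.

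The total is at most $(2+5K)B+160Kn\rho$. Since $B\le n\rho^K\le n\rho$, this gives (5).

Next, $B\le26K^2\lambda/\Delta^2$ and $(26K^2)^{1/K}\le11$, so for $n\le T$,

$$n\rho=n^{1-1/K}(B\lambda)^{1/K}\le11\,n^{1-1/K}\big(\lambda(T)/\Delta\big)^{2/K}.$$

The intervals $(4n,8n]$ with $n=2^jT_{\rm stable}<T/4$, $j\ge0$, cover $(4T_{\rm stable},T]$. Over these $n$, the geometric sum $\sum n^{1-1/K}$ is at most $(T/4)^{1-1/K}/(1-2^{-1/2})\le2T^{1-1/K}$. Charging 1 for each of the first $4T_{\rm stable}$ rounds, we obtain

$$R_i(T)\le4T_{\rm stable}+166\cdot11\cdot2\cdot KT^{1-1/K}\big(\lambda(T)/\Delta\big)^{2/K},$$

which proves the theorem. $\square$

## B. Proof of Proposition 4.2

**Way-SE-2S for Two Arms.** We recall what is needed from Algorithms 3–6 of Gao et al. (2026). Let $L(s)=\lceil48\log s/\Delta^2\rceil+1$ and $\mathrm{LCB}=\max\{0,\hat u-r(N,s)\}$, with $\mathrm{LCB}=0$ for an unsampled arm. A player starts in exploration, with timer 4 and with both arms in its candidate set $\mathcal S$. In each round it lowers a positive timer by one, forms

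$$\mathcal P=\{a\in\mathcal S:\mathrm{UCB}_a\ge\max_{b\in\mathcal S}\mathrm{LCB}_b\},$$

and acts as follows.

1. An exploring player whose timer is 0 starts exploiting, and holds an arm of largest index in $\mathcal S$. An exploiting player whose held arm is outside $\mathcal P$ starts exploring, with timer $L(s)$.
2. An exploring player proposes within $\mathcal P$. While $|\mathcal P|=2$ and it is accepted, it alternates, and its first proposal is to $a_1$. If it is accepted with $|\mathcal P|=1$ and has at least $L(s)$ samples of that arm, it starts exploiting that arm.
3. An exploiting player proposes to its held arm, unless the other arm has strictly larger index and a coin of bias $s^{-1/2}$ shows heads. In that case it pings: it adds the other arm to $\mathcal S$ and proposes to it. If accepted, it holds that arm. If rejected, it explores with timer $L(s)$.
4. After two consecutive rejections by its held arm, a player removes that arm from $\mathcal S$ (refilling $\mathcal S$ if empty) and explores with timer $L(s)$.

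We may suppose that each player tosses its coin in every round.

**The Market.** Player $p_0$ enters in round 1, player $p_1$ enters in round 2, and nobody leaves.

- Player $p_0$ gets $3/4$ from $a_1$. From $a_0$ it gets $1/2+\xi/4$, where $\xi=1$ with probability $0.45$ and $\xi=-1$ otherwise.
- Player $p_1$ gets $1$ from $a_0$ and $1/4$ from $a_1$.
- Arm $a_i$ gets $1$ from $p_i$ and $1/4$ from $p_{1-i}$.

The POSM matches $p_i$ to its favorite $a_{1-i}$. The benchmark of $p_1$ is 1, so its regret is nonnegative in every round.

**The Horizon.** Let $h$ be a large even integer. All asymptotics are as $h\to\infty$. For $K=2$,

$$r(N,t)^2=\frac{1+N}{4N^2}\big(c+\log(1+N)+4\log t\big),\qquad c=1+2\log\frac{8\pi^2}{3\delta_g}>7.$$

Thus $r$ increases in $t$ and $Nr$ increases in $N$. Logarithmic differentiation shows that $r$ decreases in $N$ and that $r(t-h-1,t)$ decreases in $t$. Let $t_0$ be the least $t>h+3$ with

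$$r(h,t)>\tfrac14+r(t-h-1,t), \tag{6}$$

and set $T=t_0+\lfloor t_0/h^2\rfloor$. By monotonicity, (6) holds for all $t\ge t_0$.

From $r(h,t_0)>1/4$ we get $t_0=e^{\Omega(h)}$. Minimality of $t_0$ then gives $r(h,t_0-1)\le1/4+e^{-\Omega(h)}$. Between $t_0-1$ and $T$, the quantity $r(h,t)^2$ grows by $O(h^{-3})$. In this range, replacing $h$ by $h+2$ multiplies $r(h,t)^2$ by $1-2/h+O(h^{-2})$. Hence, for $t\in[t_0,T]$,

$$\tfrac14<r(h,t)\le\tfrac14+O(h^{-3}),\qquad r(h+2,t)\le\tfrac14-\tfrac1{5h},\qquad \log T=(1+o(1))\tfrac h{16}. \tag{7}$$

**Three Independent Events.**

- $E_1$: in its fourth round, each $p_i$ breaks its tie in favor of $a_i$. Its coins show tails from that round through global round $h+2$, and heads in round $h+3$. This has probability $e^{-O(\sqrt h)}$.
- $E_2$: the partial sums $\Sigma_N$ of the successive values of $\xi$ satisfy $\Sigma_h=0$, $\Sigma_{h+1}=1$, and $\Sigma_N\le0$ for all $N\ge h+2$. By the gambler's ruin formula, this has probability
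$$\binom h{h/2}(0.45\cdot0.55)^{h/2+1}\left(1-\frac{0.45}{0.55}\right)=\Omega\big(0.99^{h/2}/h\big).$$
- $E_3$: in $[t_0,T]$, any two heads, of the same or different players, are more than $L(T)+3$ rounds apart, and $p_0$ has a head in the first half of this interval. The expected number of close pairs is $O((T-t_0)L(T)/t_0)=O(1/h)$, and $(T-t_0)/\sqrt T\to\infty$. So this has probability $1-o(1)$.

By (7), all three hold with probability at least $T^{8\log0.99-o(1)}\ge T^{-0.09}$. We now follow the algorithm on their intersection.

**Reaching the POSM.** An arm with at most two samples has $\mathrm{LCB}=0$ and $\mathrm{UCB}=1$. Each player therefore proposes to $a_1,a_0,a_1$ in its first three rounds, and by $E_1$ player $p_i$ then holds $a_i$ through round $h+2$. No collision occurs. At that point $p_i$ has exactly $h$ samples of $a_i$, whose index is at most $1/2+o(1)$. In round $h+3$ both players ping and are accepted, which produces the POSM.

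The held arms stay in $\mathcal P$, since they have the larger empirical means. Player $p_1$ holds an arm of index 1 and does not ping. In round $t$, player $p_0$ has $h$ samples of $a_0$ with average $1/2$, and $t-h-1$ samples of $a_1$. By (6), its next ping comes at its first head in $[t_0,T]$. Call that round $\tau$.

**Leaving the POSM.** Throughout $[t_0,T]$, both POSM pairs have at least $t_0/2$ samples, so their radii are $e^{-\Omega(h)}$. Together with (7) and $E_2$, this gives the following facts in these rounds.

- (a) Arm $a_i$ accepts $p_i$ whenever $p_i$ proposes to it.
- (b) For $p_1$, we have $\mathrm{UCB}_{a_1}\le1/2+o(1)<\mathrm{LCB}_{a_0}$.
- (c) For $p_0$, once it has at least $h+2$ samples of $a_0$, we have $\mathrm{UCB}_{a_0}\le3/4-1/(5h)<\mathrm{LCB}_{a_1}$.

In round $\tau$, arm $a_0$ accepts $p_0$, who receives $3/4$. Since $(h+1)r(h+1,t)\ge h\,r(h,t)>h/4$, its index for $a_0$ in round $\tau+1$ is at least

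$$\frac{h/2+3/4+h/4}{h+1}=\frac34\ge\mathrm{LCB}_{a_1}.$$

So $a_0$ stays in $\mathcal P$. The coin shows tails by $E_3$, and $p_0$ proposes to $a_0$ again. Player $p_1$ has now been rejected twice, and it discards $a_0$.

**Staying Away.** From round $\tau+2$ on, (a)–(c) all apply. Say that $p_i$ is *down* if its candidate set is $\{a_i\}$. A player who is down proposes to $a_i$ and is accepted, until it pings. In round $\tau+2$, player $p_1$ is down, and rule 1 sends $p_0$ into exploration with both arms as candidates.

Consider a player $p_i$ that explores with both candidates while the other player is down. By (b) and (c), it has $\mathcal P=\{a_{1-i}\}$. By (a), it is rejected until its timer expires. It then holds $a_{1-i}$, is rejected twice, and is down. This excursion lasts at most $L(T)+2$ rounds, and by $E_3$ no new head occurs during it. Every later ping therefore finds the other player down, is rejected, and starts another such excursion.

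Consequently $p_1$ is never matched to $a_0$ in $[\tau,T]$, and it loses at least $3/4$ in each of these rounds. For all large even $h$,

$$R_1(T)\ge T^{-0.09}\cdot\frac34\cdot\frac{T-t_0}{2}=\Omega\left(\frac{T^{0.91}}{\log^2T}\right),$$

which exceeds $T^{0.9}$. The market does not depend on $h$, and $T\to\infty$ with $h$. $\square$
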